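\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\CDS}{\mathbb{C}_{\mathrm{DS}}}
\newcommand{\CP}{\mathbb{C}_{\mathrm{Perm}}}
\newcommand{\CQ}{\mathbb{C}_{\mathrm{Ques}}}
\newcommand{\CW}{\mathbb{C}_{\mathrm{Work}}}
\newcommand{\Loss}{\mathcal{L}_{Q^*}}
\newcommand{\Risk}{\mathfrak{M}}
\newcommand{\xh}{\widehat{x}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator*{\argmin}{arg\,min}

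\begin{document}

\begin{center}
{\LARGE\bf Permutation-based Crowd Labeling:\\[4pt]
Sharp Minimax Rates and Efficient Estimation}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the recovery of $d$ binary labels from the answers of $n$ workers, each answer being observed with probability $p$. For the permutation-based model with $d\ge n$, Shah, Balakrishnan and Wainwright placed the minimax difficulty-weighted risk between $1/(np)$ and $(\log d)^2/(np)$. We close this gap: the risk is of order $1/(np)$. More generally, we determine it up to universal constants for all $(n,d,p)$, and find that it always matches the risk under the Dawid-Skene model. The upper bound needs only an ordering of the questions. If only the workers are ordered, then a logarithmic factor is unavoidable, and the rate for $d\ge n$ is $\sqrt{\log(enp)}/(np)$. We also give two polynomial-time estimators. The first attains the rate $1/(np)$ once $d\gtrsim n\log^4 n$. The second is within a factor $\log(enp)$ of this rate for all $d\ge n$, under either ordering assumption.
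\end{abstract}

\section{Introduction}

Labels collected from a crowd are cheap but unreliable, and they must be aggregated without knowing which workers can be trusted. Most theory for this task concerns the Dawid-Skene model~\cite{DS}, in which a worker is equally accurate on all questions. Shah, Balakrishnan and Wainwright~\cite{SBW} proposed a nonparametric alternative, the permutation-based model. It asks only that the workers can be ordered by ability and the questions by difficulty. They paired it with a loss that discounts mistakes on hard questions.

Their main theorem concerns $n$ workers, $d\ge n$ questions and a sampling probability $p\ge 1/n$. It shows that the minimax risk is at least of order $1/(np)$ and at most of order $(\log d)^2/(np)$. They left open whether the logarithmic gap can be closed, and whether such rates are attainable efficiently. Pilliat~\cite{Pil} answered the second question up to polylogarithmic factors, assuming only that the workers are ordered.

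These factors matter, because $np$ is the average number of answers per question and is typically small. The loss never exceeds one, so a bound of $(\log d)^2/(np)$ says nothing when the number of answers per question stays fixed as the data set grows. In particular, it does not tell us whether a fixed budget per question buys a fixed accuracy. We show that it does. Our contributions are the following.

\begin{itemize}[leftmargin=*]
\item We prove that the minimax risk of the permutation-based model is of order $1/(np)$ in the regime of~\cite{SBW}. We also determine it up to universal constants for all other values of $(n,d,p)$. The estimator has no tuning parameters, needs only the questions to be ordered, and is robust to violations of this assumption.
\item We prove that if only the workers are ordered, as in~\cite{Pil}, then the risk in the same regime is of order $\sqrt{\log(enp)}/(np)$. The two ordering assumptions are therefore not interchangeable.
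\item We give a polynomial-time estimator with risk $O(1/(np))$ under the permutation-based model whenever $d\gtrsim n\log^4 n$.
\item We show that one semidefinite program has risk $O(\log(enp)/(np))$ for all $d\ge n$, under either ordering assumption.
\end{itemize}

Section~\ref{sec:model} sets up the problem and reviews earlier work. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Section~\ref{sec:disc} lists the questions that remain.

\section{Background and model formulation}\label{sec:model}

We adopt the observation model and the loss of~\cite{SBW}, writing $p$ for the parameter called $p_{\mathrm{obs}}$ there.

\subsection{Observation model}

The unknowns are a label vector $x^*\in\{-1,1\}^d$ and a matrix $Q^*$, where $Q^*_{ij}$ is the accuracy of worker $i\in[n]$ on question $j\in[d]$. For some $p\in(0,1]$, we observe a matrix $Y$ with independent entries
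\[
Y_{ij}=\begin{cases}
x^*_j&\text{with probability } pQ^*_{ij},\\
-x^*_j&\text{with probability } p(1-Q^*_{ij}),\\
0&\text{with probability } 1-p.
\end{cases}
\]
As in the main theorem of~\cite{SBW}, no worker is worse than a random guess. We assume throughout that
\begin{equation}\tag{R1}\label{R1}
Q^*\in[\tfrac12,1]^{n\times d}.
\end{equation}
It is convenient to work with $M:=2Q^*-11^T\in[0,1]^{n\times d}$, whose columns we denote by $M_j$. We consider four classes of matrices satisfying~\eqref{R1}.
\begin{itemize}[leftmargin=*]
\item $\CQ$ (question monotonicity): after some permutation of the columns, every row is non-increasing.
\item $\CW$ (worker monotonicity): after some permutation of the rows, every column is non-increasing.
\item $\CP:=\CQ\cap\CW$, the permutation-based model.
\item $\CDS\subseteq\CP$, the Dawid-Skene model, in which all columns are equal.
\end{itemize}
The permutations are unknown.

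\subsection{Evaluating estimators}

The $Q^*$-loss of an estimate $\xh\in\{-1,1\}^d$, and the minimax risk over a class $\mathbb{C}$, are
\[
\Loss(\xh,x^*):=\frac1{nd}\sum_{j=1}^d\|M_j\|_2^2\,\ind{\xh_j\ne x^*_j}\in[0,1],
\qquad
\Risk(\mathbb{C}):=\inf_{\xh}\sup_{x^*,\;Q^*\in\mathbb{C}}\E\,\Loss(\xh,x^*).
\]
Estimators may be randomized.

\paragraph{Regime of interest:} The results of~\cite{SBW} are stated under
\begin{equation}\tag{R2}\label{R2}
p\ge 1/n\quad\text{and}\quad d\ge n.
\end{equation}
We impose~\eqref{R2} only where we say so.

\subsection{Related work}

The Dawid-Skene model is well understood. Spectral and iterative methods are analyzed in~\cite{GKM,KOS,ZCZJ}, the optimal error exponent in~\cite{GLZ}, and a dense limit in~\cite{SZ}.

For the permutation-based model, Theorem~1 of~\cite{SBW} shows that under~\eqref{R2},
\begin{equation}\label{eq:old}
\frac{c}{np}\le\Risk(\CDS)\le\Risk(\CP)\le\frac{C(\log d)^2}{np}.
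\end{equation}
The upper bound comes from least squares, analyzed through metric entropy and a union bound over permutations. Both steps cost logarithmic factors, and our proof uses neither. The closest later work is that of Pilliat~\cite{Pil}, whose iterative spectral voting method runs in polynomial time and attains the rate $1/(np)$ over $\CW$ up to polylogarithmic factors. To our knowledge, the order of the risk was not previously known for $\CP$, $\CQ$ or $\CW$. A parallel literature ranks the workers, or estimates $Q^*$, when the labels are known; see~\cite{MPW,LM,PCV1,PCV2} and the survey~\cite{CV}.

Several of our ingredients come from earlier work. Scanning over subsets and second-moment lower bounds are standard in submatrix detection~\cite{BI}. The prior in Theorem~\ref{thm:main}(b) is a variant of the spammer-hammer model of~\cite{KOS}. The square root of a logarithm in Theorem~\ref{thm:work} has the same origin as the testing radius of the monotone cone found by Wei, Wainwright and Guntuboyina~\cite{WWG}, and our prior adapts the idea of activating a few blocks of geometrically growing size. The estimator of Section~\ref{sec:peel} follows the plan of~\cite{Pil}: vote with spectral weights, set aside the questions with a clear outcome, and repeat. The schedule and the analysis that avoid logarithmic losses are ours. Finally, Theorem~\ref{thm:sdp} uses the fact that a monotone matrix dominates a rank-one matrix of comparable norm, up to logarithms. This fact is central in the ranking literature; see~\cite[Lemma~2.1]{CV}.

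\section{Main results}\label{sec:results}

The letters $c,C$ denote positive universal constants that may change from line to line, while $c_0,c_1,c_2$ are fixed universal constants. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $[a]_+:=a\vee0$.

\subsection{Minimax risk under the permutation-based model}

If a set of questions is labeled correctly, then every worker tends to agree with those labels, or at worst is neutral. Our estimator looks for a labeling under which no set of questions meets with significant disagreement. For $y\in\{-1,0,1\}^k$, define the score
\[
\xi(y):=\frac{\big(\sum_i y_i\big)\,\big|\sum_i y_i\big|}{\sum_i|y_i|},\qquad \xi(0):=0.
\]
This is a signed chi-squared statistic, and $\xi(-y)=-\xi(y)$. For a labeling $x$ and a set $K\subseteq[d]$, let
\[
\Phi(K,x):=\sum_{i=1}^n\xi\big((x_jY_{ij})_{j\in K}\big).
\]
The \emph{scan estimator} is
\begin{equation}\label{eq:scan}
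\xh_{\mathrm{scan}}\in\argmin_{x\in\{-1,1\}^d}V(x),\qquad
V(x):=\sum_{k=1}^d\frac1k\max_{|K|=k}\big[-\Phi(K,x)\big]_+ .
\end{equation}
It does not require knowledge of $p$. Its risk is governed by
\[
\rho:=\frac{1}{\sqrt{(1\vee np)\,\big(1\vee (n\wedge d)p\big)}}.
\]

\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $p\in(0,1]$ be arbitrary.

\noindent(a) For every $x^*$ and every $Q^*\in\CQ$, we have $\E\,\Loss(\xh_{\mathrm{scan}},x^*)\le C\rho$. If~\eqref{R2} holds, then for every $u\ge0$, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:tail}
\Loss(\xh_{\mathrm{scan}},x^*)\le\frac{C}{np}\Big\{1+\Big(\sqrt{\frac ud}+\frac ud\Big)\log(ed)\Big\}.
\end{equation}
(b) Conversely, $\Risk(\CDS)\ge c\rho$.
\end{theorem}

The two parts are proved in Sections~\ref{sec:pf1a} and~\ref{sec:pf1b}. For $np\ge1$ they give
\[
\Risk(\CDS)\asymp\Risk(\CP)\asymp\Risk(\CQ)\asymp
\begin{cases}
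1/(np)&\text{if } d\ge n,\\
1/(p\sqrt{nd})&\text{if } 1/p\le d\le n,\\
1/\sqrt{np}&\text{if } d\le 1/p.
\end{cases}
\]
The first line closes the gap in~\eqref{eq:old}; the lower bound in that line is the one from~\cite{SBW}. Taking $u=d/\log^2(ed)$ in~\eqref{eq:tail} shows that the loss is $O(1/(np))$ with overwhelming probability. Taking $u=d\log(dn)$ recovers the bound of~\cite{SBW} at the confidence level stated there, over the larger class $\CQ$.

The guarantee degrades gracefully when the questions are only approximately ordered.

\begin{corollary}\label{cor:robust}
For every $x^*$ and every $Q^*$ satisfying~\eqref{R1},
\[
\E\,\Loss(\xh_{\mathrm{scan}},x^*)\le C\rho+\frac{72}{nd}\min_{Q\in\CQ}\fro{Q-Q^*}^2 .
\]
\end{corollary}

\noindent The proof is in Section~\ref{sec:pfcor}.

\subsection{Minimax risk when only the workers are ordered}

Theorem~\ref{thm:main} makes no use of worker monotonicity. One might expect that either ordering would suffice on its own. This is false.

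\begin{theorem}\label{thm:work}
In the regime~\eqref{R2},
\[
c\,\frac{\sqrt{\log(enp)}}{np}\le\Risk(\CW)\le C\,\frac{\sqrt{\log(enp)}}{np}.
\]
The lower bound holds even if the ordering of the workers is known.
\end{theorem}

The proof is in Section~\ref{sec:pf2}. For intuition, split the ordered workers into about $\log(enp)$ tiers of geometrically growing size. Under $\CW$, each question can hide its signal in its own few tiers, and the other questions do not reveal which. It follows that no argument using worker monotonicity alone can give the rate in Theorem~\ref{thm:main}.

\subsection{The peeling estimator: When questions outnumber workers}\label{sec:peel}

We do not know how to compute~\eqref{eq:scan} efficiently. We now show that the same rate is attainable in polynomial time when $d$ is slightly larger than $n$. From here on $p$ is known, as in~\cite{SBW}.

Let $\circ$ denote the entrywise product, and let $\off(B)$ be the matrix $B$ with its diagonal set to zero. Define
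\[
T_1:=np,\qquad T_{\ell+1}:=T_\ell^{0.9},\qquad\theta_\ell:=T_\ell^{0.1},\qquad\pi_\ell:=1/(4\ell^2),
\]
and let $L$ be the number of indices $\ell$ with $T_\ell>2$. Call a question \emph{open} until it receives a label. A \emph{run} consists of Step~0, followed by Steps~1--3 for the rounds $\ell=1,\dots,L$.

\begin{itemize}[leftmargin=*]
\item Step 0 (splitting): Draw independent uniform vectors $b_j\in\{0,1\}^n$. From the columns $Y_j$, form $z_j:=2p^{-1/2}\,b_j\circ Y_j$ and $\tilde z_j:=p^{-1/2}(1-b_j)\circ Y_j$. Set $J_1:=[d]$.
\item Step 1 (sampling): Place each element of $J_\ell$ in a set $F_\ell$, independently with probability $\pi_\ell$. Set $J_{\ell+1}:=J_\ell\setminus F_\ell$.
\item Step 2 (weights): Compute orthonormal eigenvectors for the $\lceil T_\ell\rceil$ largest eigenvalues of
\[
\widehat G_\ell:=\frac1{d\pi_\ell}\sum_{j\in F_\ell,\ j\text{ open}}\off(\tilde z_j\tilde z_j^T).
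\]
For each such eigenvector $v$, put the vector with entries $|v_i|\wedge\sqrt p$ in a list $\mathcal U_\ell$.
\item Step 3 (voting): For each open $j\in J_{\ell+1}$, if some $u\in\mathcal U_\ell$ has $|\ip{u}{z_j}|\ge\theta_\ell$, label $j$ with the sign of $\ip{u}{z_j}$ for the first such $u$.
\end{itemize}
Questions still open at the end receive the label $+1$. The \emph{peeling estimator} $\xh_{\mathrm{peel}}$ performs one run for each $j\in[d]$, in which $j$ is never placed in a set $F_\ell$, and reports the label that this run gives to $j$. It uses $dL$ eigendecompositions of $n\times n$ matrices, and $L=O(\log\log(3n))$.

\begin{theorem}\label{thm:peel}
There is a universal constant $c_0$ such that if $p\ge1/n$ and $d\ge c_0\,n\log^4(ed)$, then for every $x^*$ and every $Q^*\in\CQ$,
\[
\E\,\Loss(\xh_{\mathrm{peel}},x^*)\le\frac{C}{np}.
\]
\end{theorem}

The proof is in Section~\ref{sec:pf3}. The condition on $d$ holds whenever $d\ge Cn\log^4(en)$. Roughly speaking, round $\ell$ handles the questions with $p\|M_j\|_2^2$ between $T_{\ell+1}$ and $T_\ell$. The list sizes and thresholds depend on $T_\ell$ rather than on $n$ or $d$, and this makes the errors of the rounds summable.

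\subsection{The semidefinite estimator}

Our last estimator covers the whole regime~\eqref{R2}. For $w\in[0,1]^d$, define
\[
Y(w):=\big[\,Y\diag(w),\ -Y\diag(1-w)\,\big]\in\mathbb R^{n\times 2d}.
\]
When $w_j=\ind{x_j^*=1}$ for all $j$, this is a non-negative matrix plus noise. We therefore solve the semidefinite program
\begin{equation}\label{eq:sdp}
\min_{w\in[0,1]^d,\ E,F\in\mathbb R^{n\times2d}}\ \op{E}^2+p\|F\|_1
\quad\text{subject to}\quad Y(w)\ge E+F,
\end{equation}
where both $\|\cdot\|_1$ and the inequality are entrywise. Given a solution $\widehat w$, set $[\xh_{\mathrm{SDP}}]_j=1$ if $\widehat w_j\ge\frac12$, and $[\xh_{\mathrm{SDP}}]_j=-1$ otherwise.

\begin{theorem}\label{thm:sdp}
In the regime~\eqref{R2}, for every $x^*$ and every $Q^*\in\CQ\cup\CW$, the bound
\[
\Loss(\xh_{\mathrm{SDP}},x^*)\le C\,\frac{\log(enp)}{np}
\]
holds with probability at least $1-3d^{-2}$, and also in expectation.
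\end{theorem}

The proof is in Section~\ref{sec:pf4}. The bound depends on $(n,d,p)$ only through $np$. Thus $O(\epsilon^{-1}\log(2/\epsilon))$ answers per question give risk $\epsilon$ in polynomial time, however large the problem is.

\section{Proofs}\label{sec:proofs}

Throughout, $S:=\{j:\xh_j\ne x^*_j\}$ is the set of mistakes of the estimator under study. The matrix $X:=Y\diag(x^*)$ has independent entries in $\{-1,0,1\}$, with $\Prob(X_{ij}\ne0)=p$ and $\E X_{ij}=pM_{ij}$. We use the scalar Hoeffding and Bernstein inequalities freely. We also use the Chernoff bounds $\Prob(B\le\E B/2)\le e^{-\E B/8}$ and $\Prob(B\ge t)\le2^{-t}$ for $t\ge6\,\E B$, valid for binomial $B$.

\subsection{Proof of Theorem~\ref{thm:main}(a): Minimax upper bound}\label{sec:pf1a}

All that we need to know about the score is contained in one lemma.

\begin{lemma}\label{lem:score}
There are universal constants $\lambda_0,c_1>0$ with the following property. Let $y\in\{-1,0,1\}^k$ have independent entries with $\Prob(y_i\ne0)=p$ and $\E y_i=pm_i$, where $m_i\in[0,1]$. Let $m:=\frac1k\sum_im_i$. Then
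\[
\log\E\exp\Big\{\lambda\Big(\frac{kpm^2}2-\xi(y)\Big)\Big\}\le c_1\lambda^2(1\wedge kp)
\qquad\text{for all }\lambda\in[0,\lambda_0].
\]
\end{lemma}

We prove it in Section~\ref{sec:pfscore}, and apply it as follows. Let $\mathcal Z$ be a family of at most $e^h$ random variables, with $h\ge1$. Suppose that each is a sum of independent terms of the form $kpm^2/2-\xi(y)$, whose values of $1\wedge kp$ add up to at most $v$. Markov's inequality with $\lambda=\lambda_0\wedge\sqrt{(h+u)/v}$ and a union bound give
\begin{subequations}
\begin{equation}\label{eq:maxtail}
\Prob\Big(\max_{Z\in\mathcal Z}Z>C\big(\sqrt{v(h+u)}+h+u\big)\Big)\le e^{-u}\qquad\text{for all }u\ge0.
\end{equation}
Integrating over $u$ yields
\begin{equation}\label{eq:maxmean}
\E\max_{Z\in\mathcal Z}[Z]_+\le C\big(\sqrt{vh}+h\big).
\end{equation}
\end{subequations}

\paragraph{Step 1: A deterministic inequality.}
Let $\overline M_K:=|K|^{-1}\sum_{j\in K}M_j$, and define
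\[
D_k:=\max_{|K|=k}\Big[\frac{kp}2\|\overline M_K\|_2^2-\Phi(K,x^*)\Big]_+,\qquad D:=\sum_{k=1}^d\frac{D_k}k .
\]
Then $V(\xh_{\mathrm{scan}})\le V(x^*)\le D$. List the elements of $S$ in any order $j_1,j_2,\dots$, and put $S_k:=\{j_1,\dots,j_k\}$. Since $\xi$ is odd, $\Phi(S_k,x^*)=-\Phi(S_k,\xh_{\mathrm{scan}})$. Therefore
\begin{equation}\label{eq:basic}
\frac p2\sum_{k=1}^{|S|}\|\overline M_{S_k}\|_2^2
\le\sum_{k=1}^{|S|}\frac{D_k-\Phi(S_k,\xh_{\mathrm{scan}})}{k}
\le D+V(\xh_{\mathrm{scan}})\le2D .
\end{equation}
For $Q^*\in\CQ$, list $S$ from the easiest question to the hardest. Then $\overline M_{S_k}\ge M_{j_k}\ge0$ entrywise, and so
\begin{equation}\label{eq:lossD}
\Loss(\xh_{\mathrm{scan}},x^*)\le\frac{4D}{ndp}.
\end{equation}

\paragraph{Step 2: Bounding $D$.}
We have $\log\binom dk\le k\log(ed/k)\le2\sqrt{kd}$. The rows of $X$ are independent, so~\eqref{eq:maxmean} applies to $D_k$ with $h=2\sqrt{kd}$ and $v=n(1\wedge dp)$. Hence
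\[
\E D\le C\sum_{k=1}^d\frac{\sqrt v\,(kd)^{1/4}+\sqrt{kd}}{k}\le C\big(\sqrt{vd}+d\big).
\]
By~\eqref{eq:lossD},
\[
\E\,\Loss(\xh_{\mathrm{scan}},x^*)\le C\Big(\frac1{\sqrt{np\,(1\vee dp)}}+\frac1{np}\Big).
\]
If $np\ge1$, both terms in the parentheses are at most $\rho$. If $np<1$, then $\rho=1$ and the claim is trivial.

For the tail bound, apply~\eqref{eq:maxtail} to $D_k$ with $u+k$ in place of $u$. Note that $k\le\sqrt{kd}$ and $\sum_{k\ge1}e^{-k}\le1$, and that $v\le d$ under~\eqref{R2}. With probability at least $1-e^{-u}$, we obtain
\[
D\le Cd+C\big(\sqrt{du}+u\big)\sum_{k=1}^d\frac1k .
\]
Substituting into~\eqref{eq:lossD} proves~\eqref{eq:tail}.

\subsubsection{Proof of Lemma~\ref{lem:score}}\label{sec:pfscore}

Write $\xi=\xi(y)$, $R=\sum_iy_i$, $N=\sum_i|y_i|$, $\kappa=kp$ and $a=\kappa m^2$. Ratios with denominator $N=0$ are taken to be zero.

\paragraph{Bounding the mean:}
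Condition on the support $I$ of $y$. Then $R$ is a sum of independent signs with non-negative means, so it stochastically dominates $-R$. Thus
\[
g(r):=\Prob(R>r\mid I)-\Prob(R<-r\mid I)\in[0,1]\qquad\text{for }r\ge0.
\]
Let $\mu:=\E[R\mid I]=\int_0^\infty g$. Since $r\ge\int_0^rg$, we have
\[
\E\big[R|R|\bigm|I\big]=\int_0^\infty2r\,g(r)\,dr\ge\Big(\int_0^\infty g\Big)^2=\mu^2 .
\]
Using $\E\mu=\kappa m$ and $\E N=\kappa$, we conclude that
\begin{equation}\label{eq:mean}
\E\xi\ge\E[\mu^2/N]\ge\E[2m\mu-m^2N]=a .
\end{equation}

\paragraph{Bounding the fluctuations:}
We claim that for some number $a'$, and all $\lambda\ge 0$ below a universal constant,
\begin{equation}\label{eq:cosh}
\E\cosh\big(2\lambda(\xi-a')\big)\le\exp\big\{C\lambda^2\big(a+(1\wedge\kappa)\big)\big\}.
\end{equation}
This claim implies the lemma. Indeed, if $\xi'$ is an independent copy of $\xi$, then Jensen's inequality and the convexity of $\cosh$ give
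\[
\E e^{-\lambda(\xi-\E\xi)}\le\E\cosh\big(\lambda(\xi-\xi')\big)\le\E\cosh\big(2\lambda(\xi-a')\big).
\]
Together with~\eqref{eq:mean}, this yields $\log\E e^{\lambda(a/2-\xi)}\le-\lambda a/2+C\lambda^2a+C\lambda^2(1\wedge\kappa)$. The first two terms have a non-positive sum when $\lambda\le1/(2C)$. It remains to prove~\eqref{eq:cosh}.

\smallskip\noindent\underline{Case 1: $\kappa\le1$.} Take $a'=0$. Since $|\xi|\le N$, the power series of $\cosh$ gives $\cosh(2\lambda\xi)\le1+4\lambda^2(e^N-1)$ for $\lambda\le\frac12$. Also $\E e^N-1\le e^{2\kappa}-1\le7\kappa$, and~\eqref{eq:cosh} follows.

\smallskip\noindent\underline{Case 2: $\kappa>1$.} Take $a'=a$, and let $\Delta:=R-mN$. The inequality $\big|t|t|-s|s|\big|\le|t-s|(|t|+|s|)$, with $t=R$ and $s=mN$, gives
\[
|\xi-a|\le m^2|N-\kappa|+2m|\Delta|+\Delta^2/N .
\]
By convexity, it suffices to bound $\E\cosh(6\lambda Z)$ when $Z$ is each of these three terms.

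Both $N-\kappa$ and $\Delta$ can be written as sums of independent centered variables bounded by $4$, with total variance at most $4\kappa$. Their moment generating functions are therefore at most $e^{Cs^2\kappa}$ for $|s|\le1$. For the first two terms and $\lambda\le1/12$, this gives $\E\cosh(6\lambda Z)\le e^{C\lambda^2a}$.

For the third term, note that $|\Delta|\le2N$. Hence $\Delta^2/N>t$ forces $|\Delta|>t/2$ and $N>t/4$. This can happen together with $N<\kappa/2$ only if $t<2\kappa$, and in that case $\Prob(N<\kappa/2)\le e^{-\kappa/8}\le e^{-t/16}$. If it happens together with $N\ge\kappa/2$, then $|\Delta|>(t/2)\vee\sqrt{\kappa t/2}$, which has probability at most $2e^{-ct}$ by Bernstein's inequality. Thus $\Prob(\Delta^2/N>t)\le3e^{-ct}$ for all $t>0$. It follows that $\E\cosh(6\lambda\Delta^2/N)\le1+C\lambda^2$ for small $\lambda$, which proves~\eqref{eq:cosh}.

\subsection{Proof of Theorem~\ref{thm:main}(b): Minimax lower bound}\label{sec:pf1b}

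Draw $M$ from a prior, and independently draw $x^*$ uniformly. Let $\Prob_x$ be the law of $Y$ given $x^*=x$, averaged over $M$. Let $\Prob_0$ be the law of $Y$ when $M=0$.

\begin{lemma}\label{lem:lower}
Suppose that $\KL(\Prob_x\|\Prob_0)\le d/32$ for all $x$. Suppose also that $\|M_j\|_2^2\ge\gamma B_j$ for each $j$, where $B_j\sim\mathrm{Bin}(N,\epsilon)$, and that either $\epsilon=1$ or $N\epsilon\ge4$. Then every estimator has Bayes risk at least $\gamma N\epsilon/(8n)$.
\end{lemma}

The proof is in Section~\ref{sec:pflower}. To check the first hypothesis, we use $\KL\le\log(1+\chi^2)$ and the following identity. Given $M$ and $x$, the entry $Y_{ij}$ has likelihood ratio $1+x_jM_{ij}Y_{ij}$ with respect to $\Prob_0$. Hence the marginals of $\Prob_x$ and $\Prob_0$ on any set $I$ of entries satisfy
\begin{equation}\label{eq:chi}
1+\chi^2=\E\prod_{(i,j)\in I}\big(1+pM_{ij}M'_{ij}\big),
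\end{equation}
where $M'$ is an independent copy of $M$.

Now set
\[
w:=1\vee(n\wedge d)p,\qquad\mu:=\frac1{32\sqrt w},\qquad\epsilon:=1\wedge4\sqrt{\frac{w}{np}} .
\]
Independently for each row of $M$, let all its entries equal $\mu$ with probability $\epsilon$, and let them all vanish otherwise. Then $Q^*\in\CDS$.

If $d\ge n$, then $w\ge np$ and $\epsilon=1$. The entries of $Y$ are independent under $\Prob_x$, and $\KL(\Prob_x\|\Prob_0)\le ndp\mu^2\le d/32$. If $d<n$, then $dp\mu^2\le1$. The rows are independent, and applying~\eqref{eq:chi} to each row gives
\[
\KL(\Prob_x\|\Prob_0)\le n\epsilon^2\big((1+p\mu^2)^d-1\big)\le2n\epsilon^2dp\mu^2\le d/32 .
\]
Moreover, if $\epsilon<1$ then $n\epsilon=4\sqrt{nw/p}\ge4$. Lemma~\ref{lem:lower} with $N=n$ and $\gamma=\mu^2$ yields
\[
\Risk(\CDS)\ge\frac{\mu^2\epsilon}8=c\Big(\frac1w\wedge\frac4{\sqrt{npw}}\Big)\ge c\rho,
\]
where the last step uses $w\le1\vee np$.

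\subsubsection{Proof of Lemma~\ref{lem:lower}}\label{sec:pflower}

The labels are independent, so the mutual informations satisfy
\[
\sum_jI(x^*_j;Y)\le I(x^*;Y)\le\max_x\KL(\Prob_x\|\Prob_0)\le d/32.
\]
If $x_j^*$ and $Y$ were independent, any estimator would err on question $j$ with probability $\frac12$. Pinsker's inequality therefore gives $\Prob(j\in S)\ge\frac12-\sqrt{I(x^*_j;Y)/2}$. By concavity, $\frac1d\sum_j\Prob(j\in S)\ge\frac38$.

Next, $\E[N\epsilon-B_j]_+=\frac12\E|B_j-N\epsilon|\le\frac12\sqrt{N\epsilon(1-\epsilon)}\le N\epsilon/4$. Hence
\[
\E\big[B_j\ind{j\in S}\big]\ge N\epsilon\big(\Prob(j\in S)-\tfrac14\big).
\]
Averaging over $j$ and multiplying by $\gamma/n$ proves the lemma.

\subsection{Proof of Corollary~\ref{cor:robust}}\label{sec:pfcor}

Neither~\eqref{eq:basic} nor the bound on $\E D$ used monotonicity. Fix $Q\in\CQ$, and let $M':=2Q-11^T$ and $\delta:=\fro{M-M'}=2\fro{Q-Q^*}$. List $S$ from easiest to hardest according to $Q$. Hardy's inequality states that $\sum_k\big(\frac1k\sum_{l\le k}\alpha_l\big)^2\le4\sum_k\alpha_k^2$ for every real sequence. Applying it to each row of $M-M'$ in the last step below, we get
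\[
\Big(\sum_k\|M_{j_k}\|_2^2\Big)^{1/2}
\le\delta+\Big(\sum_k\|\overline{M'}_{S_k}\|_2^2\Big)^{1/2}
\le3\delta+\Big(\sum_k\|\overline M_{S_k}\|_2^2\Big)^{1/2}.
\]
By~\eqref{eq:basic}, the loss is at most $(18\delta^2+8D/p)/(nd)$. Taking expectations proves the claim when $np\ge1$, and it is trivial otherwise.

\subsection{Proof of Theorem~\ref{thm:work}: Worker monotonicity alone}\label{sec:pf2}

\paragraph{Upper bound:}
Let $L:=\lfloor\log_2(n+1)\rfloor$. A \emph{tiering} is a sequence $G=(G_0,\dots,G_{L-1})$ of disjoint sets of workers with $|G_s|=2^s$. There are at most $\exp\big(\sum_s2\sqrt{2^sn}\big)\le e^{7n}$ tierings. For a tiering $G$ and a possibly empty set $K\subseteq[d]$, define
\[
\Phi(G,K,x):=\sum_{j\in K}\sum_{s}\xi\big((x_jY_{ij})_{i\in G_s}\big),\qquad
a(G,K):=p\sum_{j\in K}\sum_s2^s\Big(2^{-s}\sum_{i\in G_s}M_{ij}\Big)^2 .
\]
Let $\xh$ minimize $V'(x):=\max_{G,K}\{-\Phi(G,K,x)\}$, and put $D':=\max_{G,K}\{a(G,K)/2-\Phi(G,K,x^*)\}$. As in~\eqref{eq:basic}, every tiering satisfies
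\[
a(G,S)/2\le D'-\Phi(G,S,\xh)\le D'+V'(x^*)\le2D' .
\]
The bound~\eqref{eq:maxmean} applies with $h=8d$ and $v=d\sum_s(1\wedge2^sp)\le Cd\log(enp)$. It gives $\E D'\le Cd\sqrt{\log(enp)}$.

Now let $G_s$ consist of the workers of ranks $2^s,\dots,2^{s+1}-1$, where rank one is best. For any question $j$, each worker $i$ of rank $2^{s+1},\dots,2^{s+2}-1$ has $M_{ij}$ at most the average over $G_s$. There are at most $2^{s+1}$ such workers, and as $s$ varies they include everyone but the best worker. Hence
\[
p\sum_{j\in S}\|M_j\|_2^2\le pd+2a(G,S)\le d+8D'.
\]
Taking expectations and dividing by $ndp$ proves the upper bound.

\paragraph{Lower bound:}
Let $k_s:=4^s\lceil1/p\rceil$, and now let $L$ be the number of integers $s\ge0$ with $k_s\le n$. Then $L\ge1$ and $4^L>np/2$, so $L\ge c\log(enp)$. For $0\le s<L$, let $f_s\in\mathbb R^n$ have its first $k_s$ entries equal to $(pk_s)^{-1/2}\le2^{-s}$, and its other entries zero. Then $p\ip{f_s}{f_t}=2^{-|s-t|}$.

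Set $\delta:=1/80$ and $\epsilon:=1\wedge(4/\sqrt L)$. Draw the columns of $M$ as independent copies of $\delta\sum_sb_sf_s$, where the $b_s$ are independent Bernoulli$(\epsilon)$ variables. Each column is non-increasing with entries in $[0,1]$. Thus $Q^*\in\CW$, and the ordering of the workers is fixed.

Apply~\eqref{eq:chi} to one column, and let $b'$ be an independent copy of $b$. We have $\sum_t2^{-|s-t|}\le3$, and $\E e^{yb_s}\le e^{2\epsilon y}$ for $y\in[0,1]$. Integrating first over $b$ and then over $b'$ gives
\[
1+\chi^2\le\E\exp\Big(\delta^2\sum_{s,t}b_sb'_t2^{-|s-t|}\Big)
\le\E\exp\Big(6\epsilon\delta^2\sum_tb_t'\Big)\le e^{12\epsilon^2\delta^2L}\le e^{1/32}.
\]
The columns are independent, so $\KL(\Prob_x\|\Prob_0)\le d/32$. A column has squared norm at least $(\delta^2/p)\sum_sb_s$. If $\epsilon<1$, then $L\epsilon=4\sqrt L\ge4$, and in all cases $L\epsilon\ge\sqrt L$. Lemma~\ref{lem:lower} gives $\Risk(\CW)\ge\delta^2\sqrt L/(8np)$, as claimed.

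\subsection{Proof of Theorem~\ref{thm:peel}: The peeling estimator}\label{sec:pf3}

Let $a_j:=\sqrt p\,M_j\in[0,\sqrt p]^n$ and $t_j:=\|a_j\|_2^2\le T_1$. The loss equals $\frac1{np}\cdot\frac1d\sum_{j\in S}t_j$. The run used for question $j$ is distributed as an ordinary run conditioned on $j\in J_{L+1}$. This event has probability at least $1-\sum_\ell\pi_\ell\ge\frac12$. It therefore suffices to show that an ordinary run satisfies
\begin{equation}\label{eq:goal}
\E\Big[\frac1d\sum_{j\in J_{L+1}}t_j\,\ind{j\text{ is labeled wrongly}}\Big]\le C .
\end{equation}

\paragraph{Step 1: Conditioning on earlier rounds.}
Let $\mathcal F_\ell$ be generated by $F_1,\dots,F_{\ell-1}$ and by the pairs $(Y_j,b_j)$ with $j$ in these sets. The lists $\mathcal U_1,\dots,\mathcal U_{\ell-1}$ are $\mathcal F_\ell$-measurable. Given $\mathcal F_\ell$, the pairs $(Y_j,b_j)$ with $j\in J_\ell$ are independent and have their original laws. For such $j$, let $\omega_{\ell j}$ indicate that $j$ is open after $\ell-1$ rounds. Given $\mathcal F_\ell$, this is a function of $z_j$ alone. For a family $f=(f_j)$ of random variables or matrices, write
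\[
\A_\ell[f]:=\frac1d\sum_{j\in J_\ell}\E[\omega_{\ell j}f_j\mid\mathcal F_\ell].
\]
This is an integral against a measure of total mass at most one. If the $f_j$ are non-negative constants, then $\A_\ell[f]$ is non-increasing in $\ell$, because $J_\ell$ shrinks and the lists accumulate.

Put $\tilde a_j:=(1-b_j)\circ a_j$ and $\Sigma_\ell:=\A_\ell[\tilde a\tilde a^T]$. Given $(b_j,z_j)$, the vector $\tilde z_j$ has independent entries and mean $x_j^*\tilde a_j$. Consequently
\begin{equation}\label{eq:Gmean}
\E[\widehat G_\ell\mid\mathcal F_\ell]=\A_\ell[\off(\tilde z\tilde z^T)]=\off(\Sigma_\ell)\preceq\Sigma_\ell .
\end{equation}
Let $\epsilon_\ell:=c_2\,\ell\sqrt{n/d}\,\log d$. Since $L\le C\log(ed)$, for any fixed $c_2$ we can choose $c_0$ so large that $\epsilon_\ell\le\frac14$ for all $\ell\le L$. Note also that $d\ge c_0$.

\begin{lemma}\label{lem:conc}
For a suitable $c_2$ and each $\ell\le L$, with probability at least $1-d^{-2}$,
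\begin{equation}\label{eq:conc}
-\epsilon_\ell(I+\Sigma_\ell)\preceq\widehat G_\ell-\off(\Sigma_\ell)\preceq\epsilon_\ell(I+\Sigma_\ell).
\end{equation}
\end{lemma}

\noindent The proof is in Section~\ref{sec:pfconc}.

\paragraph{Step 2: Decomposing the error.}
Condition on $\mathcal F_{\ell+1}$, and fix $j\in J_{\ell+1}$ and $u\in\mathcal U_\ell$. Since $u\in[0,\sqrt p]^n$ and $\|u\|_2\le1$, the vote $\ip u{z_j}$ is a sum of independent terms bounded by $2$, with total variance at most $2$. As $\theta_\ell\ge1$, Bernstein's inequality gives
\begin{equation}\label{eq:vote}
\Prob\big(|x_j^*\ip u{z_j}-\ip u{a_j}|\ge\theta_\ell\bigm|\mathcal F_{\ell+1}\big)\le2e^{-c\theta_\ell}.
\end{equation}
Because $\ip u{a_j}\ge0$, round $\ell$ gives $j$ a wrong label with probability at most $2\lceil T_\ell\rceil e^{-c\theta_\ell}$. Define
\[
\beta_\ell:=\A_{\ell+1}\big[t\,\ind{T_{\ell+1}<t\le T_\ell}\big],\qquad\eta_\ell:=\beta_1+\dots+\beta_{\ell-1}.
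\]
We always have $\eta_{L+1}\le np$. By the monotonicity of $\A_\ell$ in $\ell$,
\begin{equation}\label{eq:eta}
\A_\ell\big[t\,\ind{t>T_\ell}\big]\le\eta_\ell .
\end{equation}

Consider a wrongly labeled $j\in J_{L+1}$ with $t_j>2$. Then $T_{\ell+1}<t_j\le T_\ell$ for some $\ell\le L$. Either $j$ is still open after round $\ell$, or it was labeled wrongly in a round $m\le\ell$, and then $t_j\le T_m$. The left side of~\eqref{eq:goal} is therefore at most
\[
2+\E\,\eta_{L+1}+\sum_{m=1}^L2T_m\lceil T_m\rceil e^{-c\theta_m}.
\]
Since $\log T_\ell\ge(10/9)^{L-\ell}\log2$, we have
\begin{equation}\label{eq:summable}
\sum_{\ell=1}^LT_\ell^{-0.3}\log T_\ell\le C\sum_{\ell=1}^LT_\ell^{-0.2}\le C .
\end{equation}
The $m$th term of the previous sum is at most $CT_m^{-0.2}$, so that sum is bounded as well. It remains to prove that $\E\,\eta_{L+1}\le C$.

\paragraph{Step 3: Progress in one round.}
Call $j$ \emph{covered} in round $\ell$ if $\ip u{a_j}\ge2\theta_\ell$ for some $u\in\mathcal U_\ell$. The next lemma says that if a question is not covered, then few open questions are as easy as it is.

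\begin{lemma}\label{lem:cover}
Suppose that~\eqref{eq:conc} holds. If $j$ is not covered in round $\ell$ and $T_{\ell+1}<t_j\le T_\ell$, then the number $t_0:=t_j$ satisfies
\[
t_0\,\A_\ell\big[\ind{t\ge t_0}\big]\le C\big\{\epsilon_\ell+T_\ell^{-0.3}(1+\eta_\ell)\big\}.
\]
\end{lemma}

The proof is in Section~\ref{sec:pfcover}. Suppose that~\eqref{eq:conc} holds in every round. By~\eqref{eq:vote}, the covered questions contribute at most $2T_\ell e^{-c\theta_\ell}\le CT_\ell^{-0.3}$ to $\beta_\ell$. For the others, split $(T_{\ell+1},T_\ell]$ into at most $C\log T_\ell$ intervals whose endpoints have ratio at most two. Within one interval, let $t_0$ be the least value of $t_j$ among the uncovered questions, if there are any. These questions contribute at most $2t_0\,\A_\ell[\ind{t\ge t_0}]$ to $\beta_\ell$. Lemma~\ref{lem:cover} now gives
\[
1+\eta_{\ell+1}\le\big(1+CT_\ell^{-0.3}\log T_\ell\big)(1+\eta_\ell)+C\epsilon_\ell\log T_\ell .
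\]
Since $\log T_\ell=0.9^{\ell-1}\log(np)$, we have $\sum_\ell\epsilon_\ell\log T_\ell\le C\sqrt{n/d}\,\log^2d\le C$. Starting from $\eta_1=0$ and using~\eqref{eq:summable}, we obtain $\eta_{L+1}\le C$.

The event that~\eqref{eq:conc} fails in some round contributes at most $np\cdot Ld^{-2}\le C$ to $\E\,\eta_{L+1}$. This proves~\eqref{eq:goal}.

\subsubsection{Proof of Lemma~\ref{lem:conc}}\label{sec:pfconc}

We use the matrix Bernstein inequality~\cite[Theorem~1.4]{Tropp}. If $Z_j$ are independent, centered, symmetric $n\times n$ matrices with $\op{Z_j}\le B$ and $\op{\sum_j\E Z_j^2}\le\sigma^2$, then
\[
\Prob\Big(\Big\|\sum_jZ_j\Big\|_{\mathrm{op}}\ge s\Big)\le2n\exp\Big(\frac{-s^2}{2\sigma^2+2Bs/3}\Big).
\]
Condition on $\mathcal F_\ell$ and drop the index $\ell$ from $\Sigma_\ell$, $\pi_\ell$ and $\omega_{\ell j}$. Let $H:=I+\Sigma$ and $K:=20n\log d$. For $j\in J_\ell$, define the independent matrices
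\[
A_j:=\frac{\ind{j\in F_\ell}\,\omega_j\,\ind{\|\tilde z_j\|_2^2\le K}}{d\pi}\;H^{-1/2}\off(\tilde z_j\tilde z_j^T)H^{-1/2}.
\]
The variable $p\|\tilde z_j\|_2^2$ is at most a $\mathrm{Bin}(n,p)$ variable, and $np\ge1$. Hence $\Prob(\|\tilde z_j\|_2^2>K)\le d^{-13}$. Also $\op{\off(\tilde z_j\tilde z_j^T)}\le\|\tilde z_j\|_2^2\le n/p\le d^2$. It follows that $\sum_jA_j=H^{-1/2}\widehat G_\ell H^{-1/2}$ except with probability $d^{-12}$, and that the means of these two matrices differ by at most $d^{-11}$ in operator norm.

We have $\op{A_j}\le K/(d\pi)$. To bound the variance, let $P=\tilde z_j\tilde z_j^T$, and let $P_0$ be its diagonal part. When $\|\tilde z_j\|_2^2\le K$,
\[
\off(P)^2\preceq2P^2+2P_0^2\preceq2K(P+P_0)=2K\big(\off(P)+2P_0\big).
\]
Using $H^{-1}\preceq I$, the relation~\eqref{eq:Gmean} and $\E P_0\preceq I$, we get
\[
\sum_j\E A_j^2\preceq\frac{2K}{d\pi}H^{-1/2}(\Sigma+2I)H^{-1/2}\preceq\frac{4K}{d\pi}I .
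\]
Apply matrix Bernstein to $Z_j=A_j-\E A_j$, with $\sigma^2=2B=4K/(d\pi)=320\,\ell^2n\log(d)/d$ and $s=\epsilon_\ell/2\le1$. The failure probability is at most $2n\exp(-s^2/(3\sigma^2))$, which is below $d^{-3}$ for large $c_2$. Since $d^{-11}\le\epsilon_\ell/2$, the lemma follows.

\subsubsection{Proof of Lemma~\ref{lem:cover}}\label{sec:pfcover}

Drop the index $\ell$, and let $a_0$ be the vector $a_j$ of the uncovered question. Define $\tau:=\operatorname{tr}\Sigma$ and $\Psi:=\A[(t\wedge t_0)^2]$. We bound $a_0^T\widehat Ga_0$ from both sides.

\paragraph{Upper bound:}
By~\eqref{eq:Gmean} and~\eqref{eq:conc}, $\widehat G\preceq2\Sigma+\epsilon I$. The decreasingly ordered eigenvalues thus satisfy $\lambda_k(\widehat G)\le2\lambda_k(\Sigma)+\epsilon$. Let $v$ be one of the leading $\lceil T\rceil$ eigenvectors of $\widehat G$, and let $u\in\mathcal U$ be the vector formed from it. Since the entries of $a_0$ lie in $[0,\sqrt p]$,
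\[
|\ip v{a_0}|\le\ip u{a_0}+\sum_{i:\,|v_i|>\sqrt p}|v_i|\sqrt p\le2\theta+1\le3\theta .
\]
For $k>\lceil T\rceil$ we have $\lambda_k(\Sigma)\le\tau/T$. Expanding $a_0$ in the eigenbasis of $\widehat G$ gives
\begin{equation}\label{eq:up}
a_0^T\widehat Ga_0\le\epsilon t_0+18\theta^2\tau+2\tau t_0/T\le\epsilon t_0+20\,T^{0.2}\tau .
\end{equation}
If $t\le T$, then $t\le T^{0.1}(t\wedge t_0)$, because $t_0>T^{0.9}$. By~\eqref{eq:eta} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:tau}
\tau\le\A[t]\le\eta+T^{0.1}\sqrt\Psi .
\end{equation}

\paragraph{Lower bound:}
For each question $k$, let $s_k:=\ip{a_0}{\tilde a_k}$. Then $a_0^T\Sigma a_0=\A[s^2]$. Each summand of $s_k$ lies in $[0,1]$, so the diagonal of $\Sigma$ contributes at most $\A[s]\le\frac14\A[s^2]+1$ to this quadratic form. By~\eqref{eq:conc} and $\epsilon\le\frac14$,
\begin{equation}\label{eq:low}
a_0^T\widehat Ga_0\ge\tfrac12\A[s^2]-1-\epsilon t_0 .
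\end{equation}
Let $g_k:=\ip{a_0}{a_k}$. By question monotonicity, one of $a_0$ and $a_k$ dominates the other entrywise, so $g_k\ge t_k\wedge t_0$. We have $\E s_k=g_k/2$, and Hoeffding's inequality gives $\Prob(s_k<g_k/4)\le e^{-g_k/8}$. Therefore
\[
\E[\omega_ks_k^2\mid\mathcal F]\ge\frac{g_k^2}{16}\big(\E[\omega_k\mid\mathcal F]-e^{-g_k/8}\big)
\ge\frac{(t_k\wedge t_0)^2}{16}\,\E[\omega_k\mid\mathcal F]-3 .
\]
Averaging over $k$ gives $\A[s^2]\ge\Psi/16-3$.

\smallskip
Combining this with~\eqref{eq:up}, \eqref{eq:tau} and~\eqref{eq:low} yields
\[
\Psi/32\le3+2\epsilon t_0+20\,T^{0.2}\eta+20\,T^{0.3}\sqrt\Psi .
\]
Hence $\Psi\le C(\epsilon t_0+T^{0.2}\eta+T^{0.6})$. Finally, $\Psi\ge t_0^2\,\A[\ind{t\ge t_0}]$. Dividing by $t_0>T^{0.9}$ proves the lemma.

\subsection{Proof of Theorem~\ref{thm:sdp}: The semidefinite estimator}\label{sec:pf4}

For very sparse data, the operator norm of the noise is inflated by a few heavy rows and columns. The variable $F$ in~\eqref{eq:sdp} absorbs them.

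\begin{lemma}\label{lem:decomp}
Under~\eqref{R2}, with probability at least $1-3d^{-2}$, we can write $X-pM=W_1+W_2$ with $\op{W_1}^2+p\|W_2\|_1\le\Gamma:=Cdp$.
\end{lemma}

We prove the lemma in Section~\ref{sec:pfdecomp}, and work on its event. For $w_j=\ind{x^*_j=1}$, the matrix $Y(w)$ consists of the columns of $X$ together with $d$ zero columns. Since $X\ge W_1+W_2$, the optimal value of~\eqref{eq:sdp} is at most $\Gamma$.

For each $j\in S$, column $j$ or column $d+j$ of $Y(\widehat w)$ equals $-\alpha_jX_j$ with $\alpha_j\in[\frac12,1]$. Restrict the constraint in~\eqref{eq:sdp} to these columns, and substitute $X=pM+W_1+W_2$. Writing $M_S$ for the submatrix of $M$ with columns in $S$, we obtain the entrywise inequality
\[
\frac p2M_S\le E'+F',\qquad\text{where}\quad\op{E'}\le2\sqrt\Gamma\quad\text{and}\quad\|F'\|_1\le2\Gamma/p .
\]
Let $U$ be any matrix of rank at most one with $0\le U\le M_S$. Its entries are at most one, and its nuclear norm equals $\fro U$. Taking the trace inner product with $U$ gives
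\[
\frac p2\fro U^2\le\frac p2\ip U{M_S}\le2\sqrt\Gamma\,\fro U+2\Gamma/p .
\]
Solving this quadratic inequality yields $\fro U^2\le25\Gamma/p^2\le Cd/p$.

If $Q^*\in\CQ$, list $S$ from easiest to hardest. Let $U$ have the column $M_{j_k}$ in positions $j_1,\dots,j_k$, and zeros elsewhere. Then $\|M_{j_k}\|_2^2\le Cd/(pk)$, and so
\[
\fro{M_S}^2\le C\int_0^d\Big(n\wedge\frac d{py}\Big)\,\mathrm dy=\frac{Cd}p\log(enp).
\]
If $Q^*\in\CW$, the same argument applied to the rows of $M_S$ gives
\[
\fro{M_S}^2\le C\int_0^n\Big(d\wedge\frac d{py}\Big)\,\mathrm dy=\frac{Cd}p\log(enp).
\]
Dividing by $nd$ proves the high-probability bound. The bound in expectation follows because the loss is at most one and $d^{-2}\le1/(np)$.

\subsubsection{Proof of Lemma~\ref{lem:decomp}}\label{sec:pfdecomp}

We use the following theorem of Le, Levina and Vershynin~\cite[Theorem~2.1, with $r=2$]{LLV}. Let $A$ be the adjacency matrix of a graph on $N$ vertices with independent edges of probabilities $p_{ij}$, and let $\Delta:=N\max_{i,j}p_{ij}$. With probability at least $1-N^{-2}$, the following holds for every set of at most $10N/\Delta$ vertices. If the edges incident to the set are deleted, leaving an adjacency matrix $A'$ with maximum degree $\Delta'$, then $\op{A'-\E A}\le C(\sqrt\Delta+\sqrt{\Delta'})$.

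Write $X=2B^+-B$, where $B_{ij}=\ind{X_{ij}\ne0}$ and $B^+_{ij}=\ind{X_{ij}=1}$. View $B$ and $B^+$ as bipartite graphs on $N=n+d\le2d$ vertices. For both graphs, $1\le Np/2\le\Delta\le Np$. Let $m:=\lceil1/p\rceil$, so that $m\le n$ and $m\le2/p\le10N/\Delta$.

The number of edges of $B$ incident to a fixed set of $m$ vertices is binomial with mean at most $mdp\le2d$. By a union bound, with probability at least $1-2^{2d}2^{-12d}$, every set of $m$ vertices meets at most $12d$ edges. Delete the edges incident to the $m$ vertices of highest degree in $B$. These degrees sum to at most $24d$, so every remaining degree is at most $24d/m\le24dp$.

Let $W_2$ consist of the entries of $X$ on the deleted edges, so that $\|W_2\|_1\le12d$. Applying the quoted theorem to $B$ and to $B^+$ shows that $W_1:=X-W_2-pM$ satisfies $\op{W_1}\le C\sqrt{dp}$. The total failure probability is at most $2N^{-2}+2^{-10d}\le3d^{-2}$.

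\section{Discussion}\label{sec:disc}

In the minimax sense, the permutation-based model costs only a constant factor over the Dawid-Skene model, for every number of workers, number of questions and sampling rate. The ordering of the questions is what makes this possible. Several problems remain open.

\begin{itemize}[leftmargin=*]
\item For $n\le d\lesssim n\log^4n$, our polynomial-time bound over $\CP$ exceeds the minimax rate by a factor $\log(enp)$. We do not know whether this reflects a computational barrier. We also have no polynomial-time estimator that attains the rate of Theorem~\ref{thm:work}, and our efficient estimators do not cover $d<n$.
\item Our results concern the labels. They do not remove the logarithmic factors from the bound in~\cite{SBW} for estimating $Q^*$, nor do they show that least squares attains the rate $1/(np)$.
\item The score $\xi$ relies on binary labels and on~\eqref{R1}. Sharp rates with more than two classes, or with workers who are worse than random, appear to need a different statistic.
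\end{itemize}

\end{document}
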